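# Cycles and Universal Computation in Repeated Mean Shift Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of the spatial-range mean shift filter always terminates. We ask what happens when the filter, with a uniform window, is applied again and again to its own output. An 8-bit image with six foreground pixels shows that the iterates need not converge. For every spatial radius $\sigma_s\ge 7.22$ and every range radius $\sigma_r$, repeated filtering of gray level images simulates any two-dimensional cellular automaton with a quiescent state on a finite array. The overhead in space and time is constant, and small perturbations of the image are tolerated. If the output is rounded to integers, and $\sigma_r$ and the number of gray levels are fixed and sufficiently large, the worst-case period on $n$ pixels is $2^{\Theta(n)}$, and deciding whether the image ever stops changing is PSPACE-complete. Two shifts of the window per pixel suffice for the simulation. With one shift, a bilateral filter, the unrounded iterates always converge.

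## 1 Introduction

A smoothing filter which leaves too much detail is often run a second time. It is then important to know where repetition leads. For the one-dimensional median filter the answer is classical: a finite signal with its end values held fixed reaches a *root*, a signal which the filter does not change [5].

The *mean shift filter* was introduced by Comaniciu and Meer [3]. Every pixel moves a window through the joint spatial-range domain and takes the gray level at which the window stops. They proved that this procedure converges (see also [9]), and contrasted it with repeated bilateral filtering [15], which the user has to stop. That comparison is between one pass of the first filter and many passes of the second. Many passes of the mean shift filter were later used for segmentation [13], and their convergence has been asserted [14].

We show that repeated mean shift filtering need not converge, and that it can carry out arbitrary space-bounded computations. The construction works for uniform windows of any spatial radius $\sigma_s\ge7.22$, which includes all the radii used in [3]. The filter is fixed, and the program is written entirely in the gray levels of the input.

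Section 2 defines the iteration and gives a small cycle. Section 3 builds one-way connections out of pixels. A pulse generator is analyzed in Section 4, and networks of generators in Section 5. Universality and its consequences are proven in Section 6, where related work is also discussed.

## 2 Repeated Filtering

An image is a real function $u$ on a rectangle of $\mathbb Z^2$. The *spherical window* of [3], centered on $(\mathbf c,v)$, contains the pixels $\mathbf p$ with

$$\frac{\|\mathbf p-\mathbf c\|^2}{\sigma_s^2}+\frac{(u(\mathbf p)-v)^2}{\sigma_r^2}<1 .\tag{1}$$

A *shift* moves the center to the mean of the points $(\mathbf p,u(\mathbf p))$ in the window. The filtered value $Tu(\mathbf p)$ is the range component of the final center, when the window starts at $(\mathbf p,u(\mathbf p))$ and is shifted until it stops. We study the sequence $u,Tu,T^2u,\dots$

By a *version* of the filter we mean any of the following.

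- The filter just defined.
- The same filter with the number of shifts capped at some $m\ge2$.
- The capped filter with the *cylindrical window* $\|\mathbf p-\mathbf c\|<\sigma_s$, $|u(\mathbf p)-v|<\sigma_r$, a product window in the manner of [4]. An empty window does not move.

The *rounded filter* is $\bar Tu=\lfloor Tu+\frac12\rfloor$. All these filters commute with adding an integer to the image, so we allow negative gray levels.

### 2.1 A Six-Pixel Cycle

Use the filter of [3] with $(\sigma_s,\sigma_r)=(16,16)$. A point is in the window when its squared Euclidean distance from the center is below 256. Measure gray levels from 128 and write points as (column, row; level). On a background of level 127 place

$$(0,\pm7;-1),\qquad a=(-15,0;-5),\quad b=(-13,0;11),\quad a'=-a,\quad b'=-b .$$

The background is too far away in range to interact with these pixels. Each of $a,b,a',b'$ is alone in its window and does not change.

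The two pixels $(0,\pm7)$ see only each other, and both move to $(0,0;-1)$. They remain in all later windows. The other squared distances are as follows.

| center | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|
| $(0,0;-1)$ | 241 | 313 | 261 | 269 |
| $(-5,0;-7/3)$ | 107.1 | 241.8 | $>400$ | $>324$ |
| $(-7,0;1)$ | 100 | 136 | 500 | 544 |

The last center is fixed, so both pixels receive level $+1$. By symmetry the next pass returns them to $-1$. They alternate forever between gray levels 127 and 129.

The absolute difference of consecutive images therefore has constant positive entropy. This is a counterexample to Theorem 1 of [14], which asserts that this entropy tends to zero.

### 2.2 Comparison to Bilateral Filtering

With only one shift per pixel, $T$ is the bilateral filter with a uniform kernel, and its iterates converge for every image. This follows from a theorem of Lorenz [10]: a product $W_t\cdots W_1$ of row-stochastic matrices converges if the diagonals are positive, the zero patterns are symmetric, and the positive entries are bounded below uniformly. All three conditions hold for static windows.

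A second shift breaks the symmetry, since a window can then reach a pixel whose own window never reaches back. The construction below rests on this effect.

## 3 Cells in the Spatial-Range Domain

Call $\sigma_s$ *admissible* if $4s^2<\sigma_s^2\le5s^2$ for some $s^2=a^2+b^2$ with integers $a,b$. The numbers

$$13,\ 16,\ 20,\ 25,\ 29,\ 36,\ 45,\ 53,\ 64,\ 80,\ 10^2,\ 11^2,\ 12^2,\dots$$

are sums of two squares, and their consecutive ratios are at most $5/4$. Hence every $\sigma_s>\sqrt{52}=7.21\ldots$ is admissible. So are $3,5,6$ and $7$.

Fix an admissible $\sigma_s$, and use $(a,b)$ and $(-b,a)$ as spatial unit vectors. Measure gray levels in units of $\theta$, where $\theta=\sigma_r\sqrt{1-4s^2/\sigma_s^2}$ for the sphere and $\theta=\sigma_r$ for the cylinder. A pixel at spatial distance $d$ and range distance $\Delta$ from the center is then

$$\begin{array}{ll}\text{in the window} & \text{if } d\le2 \text{ and } \Delta<1,\\ \text{outside it} & \text{if } d\ge\sqrt5, \text{ or if } d\ge2 \text{ and } \Delta\ge1 .\end{array}\tag{2}$$

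Foreground pixels will have values in $[-3,3]$. All other pixels are given the value $5\sigma_r/\theta$. The two groups never mix under averaging, and we ignore the background from now on.

A *site* $(i,j)\in\mathbb Z^2$ is a segment of length 2 centered on $(3i,3j)$. If $i+j$ is even, the segment is vertical and its *inputs* are the sites $(i\pm1,j)$. If $i+j$ is odd, it is horizontal and its inputs are $(i,j\pm1)$. The nearer endpoint of each input, called an *input pixel*, lies at distance 2 from the center. A site is empty or holds one of three *cells*.

- A *constant* is one pixel, at an endpoint of the segment.
- A *pair* is two pixels, at both endpoints. Its value is their mean.
- A *switch*, described at site $(0,0)$, has the *output pixel* $(0,-1)$ and the *anchor* $K=\{(0,1),(-2,1),(-1,2),(0,3)\}$. The other sites with $-2\le i\le0\le j\le2$ must be empty.

A switch may be reflected in either axis and translated to any even site. Different switches are kept at least ten sites apart.

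**Lemma 1** *Suppose that the values within each cell lie in an interval of length less than 1. Then every version of the filter acts as follows. Constants do not change, and the pixels of an anchor receive their mean. Both pixels of a pair of value $z$ receive*

$$z'=\frac{2z+\sum_{y\in V}y}{2+|V|},\tag{3}$$

*where $V$ lists the values $y$ of its input pixels with $|y-z|<1$. In a switch, let $x,c,y$ be the values at $(0,-1),(0,1),(2,0)$. Then*

$$x'=\begin{cases}(x+c+y)/3&\text{if } |y-(x+c)/2|<1\quad(\textit{closed}),\\ (x+c)/2&\text{otherwise}\quad(\textit{open}).\end{cases}\tag{4}$$

**Proof** Endpoints of different sites are at least $\sqrt5$ apart. The box $[-2,0]\times[1,3]$, which contains $K$, is at distance at least $\sqrt5$ from the segment of every other occupied site. In particular a constant sees only itself.

Consider the pair $(0,\pm1)$. Each pixel sees just the pair and moves to $(0,0)$, with value $z$. The only other pixels closer than $\sqrt5$ to this point are the input pixels $(\pm2,0)$. By (2), exactly those in $V$ enter.

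If one enters, say $(2,0)$, the center moves to $(2/3,0)$. The three pixels remain in the window and no other is closer than $\sqrt5$. If both enter, the spatial center does not move, and

$$|y_1-z'|\le\tfrac34|y_1-z|+\tfrac14|y_2-z|<1,$$

and likewise for $y_2$. The pixels of the pair remain because $|z'-z|<1/2$. In every case the window has stopped after two shifts, which proves (3).

The three additional anchor pixels are at distance at least $\sqrt5$ from $(0,-1)$, $(0,0)$ and $(2/3,0)$. The output pixel of a switch therefore moves like a pixel of a pair, which gives (4).

The anchor pixels, in the order listed, first move to

$$(-\tfrac35,\tfrac65),\qquad(-1,\tfrac43),\qquad(-\tfrac34,\tfrac74),\qquad(-\tfrac13,2).$$

Each of these points lies in the box, is within distance 2 of all of $K$, and is farther than $\sqrt5$ from $(0,-1)$. Its window is thus exactly $K$. The second shift leads to the mean of $K$, whose location is the third point, and the window stops there. ∎

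Anchors will have the value 0. A pair which sees all its inputs obeys

$$z'=\frac{2z+y}{3}\qquad\text{or}\qquad z'=\frac{2z+y_1+y_2}{4}.\tag{5}$$

It is at rest when its value is the mean of its inputs.

## 4 Pulses

The rules (5) only attenuate. To restore signals we use the principle of the monostable circuit in electronics: a small disturbance closes a switch, and delayed feedback opens it again.

A *positive generator* consists of a switch $S$ and the nine pairs $X,A,Y,D,E,F,B,H,G$. The table gives their sites and rest levels, together with those of the pair $I$ which feeds the generator.

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $j=2$ | | $H$: 3/2 | $G$: 2 | $I$: 5/2 |
| $j=1$ | | $B$: 3/2 | $F$: 3/2 | |
| $j=0$ | $S$: 0 | $Y$: 1 | $D$: 1 | |
| $j=-1$ | $X$: 0 | $A$: 1/2 | $E$: 1 | |

The occupied inputs are

$$S\leftarrow Y,\quad X\leftarrow S,\quad A\leftarrow X,E,\quad Y\leftarrow A,B,\quad D\leftarrow Y,$$
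$$E\leftarrow D,\quad F\leftarrow D,G,\quad B\leftarrow F,\quad H\leftarrow B,\quad G\leftarrow H,I .$$

A *negative generator* has the opposite levels. A switch is called positive or negative according to its generator.

In this section all pairs are assumed to obey (5), which will be justified in Section 5. The *response* of a pair to a source is its deviation from rest at time $t$, when the source deviates by 1 at time 0 only and all other sources are held at rest. Responses are nonnegative, and $*$ denotes convolution in time.

Let $f$ and $\tilde f$ be the responses of $Y$ to the sources $S$ and $I$. The steady state with $S$ raised by 1 shows that the response to $S$ of a pair of level $\lambda$ has sum $1-2\lambda/5$. In particular $\sum_t f(t)=3/5$.

The *standard pulse* $\xi$ is defined by $\xi(t)=0$ for $t\le0$ and

$$\xi(t+1)=\begin{cases}\big(\xi(t)+(f*\xi)(t)+1\big)/3,&0\le t<r,\\ \xi(t)/2,&t\ge r.\end{cases}\tag{6}$$

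Here $r$ is the first $t\ge1$ at which $g=f*\xi-\xi/2$ is nonnegative.

**Lemma 2** *The time $r$ is finite and $0\le\xi\le5/7$. We have $g(t)<0$ for $1\le t<r$ and $g(t)>0$ for $t\ge r$. There is $\rho\in(5/6,1)$ such that $f$, $\tilde f$ and $f*\xi$ are $O(\rho^t)$, and $|g(t)|\ge c_0\rho^t$ for some $c_0>0$ and all $t\ge1$.*

**Proof** The bound on $\xi$ follows by induction from $(5/7+3/7+1)/3=5/7$. If $r$ were infinite, $\xi$ would increase to $5/7$ and $g$ would tend to $3/7-5/14>0$, a contradiction.

To exclude $g(r)=0$, count the factors 3 in the reduced denominators. At time $t$ every deviation has at most $t$ of them. The update of $Y$ divides by 4, so $(f*\xi)(t)$ has at most $t-1$. Starting from $\xi(1)=1/3$, relation (6) then shows that $\xi(t)$ has exactly $t$ for $1\le t\le r$. Hence $g(r)>0$. Afterwards $\xi$ is halved at each step, while the deviation of $Y$ keeps at least half its value. Thus $g$ stays positive.

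Let $W$ be the matrix of the weights (5) among the eight pairs other than $X$. It is irreducible and substochastic, its diagonal is positive, and some row sums are less than 1. Its Perron root $\rho$ is therefore less than 1. The vector $\mathbf v$ with entries $1,2,4,3$ at $Y,D,E,A$ and 0 elsewhere satisfies $W\mathbf v\ge\frac56\mathbf v$, strictly at $Y$. Multiplying by the positive left eigenvector gives $\rho>5/6$.

By the Perron–Frobenius theorem, all entries of $W^t$ are of exact order $\rho^t$ for large $t$. The response of $X$ is $O((2/3)^t)$ and $\xi=O(2^{-t})$. Hence $f$, $\tilde f$, $f*\xi$ and $g$ are also of exact order $\rho^t$. Since $g(t)\ne0$ for all $t\ge1$, the constant $c_0$ exists. ∎

## 5 Pulse Networks

The *Manhattan grid* has the vertices $(p,q)\in\mathbb Z^2$, with arcs to $(p+(-1)^q,q)$ and $(p,q+(-1)^p)$. A *pulse network of period $P$* is a finite set of these arcs. Each is *excitatory* or *inhibitory*, and has a *phase* modulo $P$. An arc leaving a vertex must have phase one greater than every arc of the network entering that vertex.

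A chosen set of arcs of phase 0 fires at step 0. An arc fires at step $k+1$ exactly when, at step $k$, some excitatory arc into its tail fires and no inhibitory one does. This is the rule of McCulloch and Pitts [11] with threshold one.

### 5.1 The Image of a Network

Let $L$ be a large integer and put $\eta=4^{-6L-1}$. A *staircase* is a diagonal path of sites which steps vertically from even sites and horizontally from odd sites. Each of its sites is an input of the next. The cells $I,G,F,B,Y,S,X$ lie on a staircase, so a suitably reflected generator can be inserted into any staircase.

**Construction**

1. Represent the vertex $(p,q)$ by the site $3L(p+q,p-q)$. Represent each arc of the network by the staircase of pairs joining its ends, with positions numbered $0,\dots,6L$. At each vertex used, also keep the nearest ten pairs of the staircases of the unused arcs.
2. On an inhibitory arc insert a positive generator, with its switch at position $4L$. On an excitatory arc insert a positive generator at $2L$ and a negative one at $4L$. Pairs outside generators are called *wire cells*.
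3. If an empty site is an input of exactly one pair, and that pair is a wire cell, put a constant on the input pixel. Omit this constant at position $5L$ of every inhibitory arc.
4. Multiply the levels of the generators by $1+\eta$. Give the wire cells level 0, except that along the 40 cells ending with each $I$ the level changes in equal steps to $\pm\frac52(1+\eta)$. Choose the constants so that all wire cells are at rest, using 0 away from these ramps.
5. Give all cells their rest levels, with one exception. On each arc which fires at step 0, the output pixel at position $4L$ gets the value $\pm(1+\eta)/3$, with the sign of its switch.

Step 3 adds no input to a generator, and occupies none of the sites which a switch requires to be empty.

Up to a symmetry of the pattern of sites, the junction at every vertex is the following, where arrows lead from an input to its reader.

$$\begin{array}{ccccccc}(-2,1)&\to&(-1,1)&\leftarrow&(0,1)&\to&(1,1)\\ &&\downarrow&&\uparrow\\ &&(-1,0)&\to&(0,0)\\ &&\uparrow&&\downarrow\\ (-2,-1)&\to&(-1,-1)&\leftarrow&(0,-1)&\to&(1,-1)\end{array}$$

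All wire cells have two inputs, except the cells $(-2,\pm1)$ of the junctions and those at position $5L$ of inhibitory arcs.

### 5.2 Responses Between Switches

A switch $S'$ is a *predecessor* of $S$ if $S$ is the next switch along some directed route of staircases from $S'$. There are at most two predecessors. They lie the same number $\ell\in\{2L,4L,6L\}$ of steps before $S$. Let $h$ be the response to $S'$ of the cell $Y$ belonging to $S$. We need three properties.

First, the route along the staircases is a shortest path, and every weight is at least $1/4$. Hence

$$(h*\xi)(t)=0\quad(t<\ell),\qquad (h*\xi)(\ell)\ge4^{-\ell}\ge4\eta .\tag{7}$$

Second, write $h=\tilde f*w$, where $w$ is the response of $I$, and evaluate $\sum_t w(t)\zeta^t$ at $\zeta=6/5$. A cell with two inputs contributes the factor $(\zeta/4)/(1-\zeta/2)=3/4$, and the route has at least $L$ of them. A cell with one input contributes $(\zeta/3)/(1-2\zeta/3)=2$, and there are at most three. The two cycles of a junction contribute $1/(1-2(3/4)^4)<3$. Thus $w(t)\le24(3/4)^L(5/6)^t$. Since $\rho>5/6$,

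$$(h*\xi)(t)\le\varepsilon\rho^t,\qquad\varepsilon=C(3/4)^L,\tag{8}$$

with an absolute constant $C$.

Third, suppose $S$ has a positive and a negative predecessor, with responses $h_+$ and $h_-$. They end an inhibitory and an excitatory arc, respectively. Both signals pass through the cell $(-1,0)$ of the junction, and their routes to it are mirror images apart from the omitted constant. The omission replaces a convolution factor $\frac14(\frac12)^{t-1}$ by $\frac13(\frac23)^{t-1}$. Therefore

$$h_+(t)\ge\tfrac43\,h_-(t)\quad\text{for all }t.\tag{9}$$

### 5.3 Correctness

**Theorem 1** *There are absolute constants $L$, $P_0$ and $\delta_0>0$ with the following property. Let $\sigma_s$ be admissible and let $T$ be any version of the filter. Let $u$ be the image of a pulse network of period $P\ge P_0$, put $Q=6LP$, and let $\|u'-u\|_\infty\le\delta_0$. Consider the output pixel at position $4L$ of an arc of phase 0.*

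*For $k\ge0$, its absolute value in $T^{kQ}u'$ exceeds $1/4$ if the arc fires at step $kP$, and is below $1/8$ otherwise. For $k\ge1$, its absolute value in $T^{kQ-1}u'$ is below $1/8$. The same holds for $\bar T$ if $\theta\delta_0\ge1$.*

**Proof** We prescribe when each switch is closed, and show that the resulting linear evolution is that of the filter.

If an arc fires at step $k$, let its switch at position $4L$ *fire* at time $6Lk$. If $k\ge1$ and the arc has a switch at position $2L$, let that one fire at time $6Lk-2L$. The same expressions, for all integers $k$ congruent to the phase, define the *slots* of these switches. Slots are $Q$ apart, and those of a switch come $\ell$ after those of its predecessors.

In the *scheduled orbit* everything is at rest up to time 0, and pairs obey (5). A switch firing at $\tau$ is closed at times $\tau,\dots,\tau+r-1$, and switches are open at all other times. The state at time 1 is $u$.

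By Lemma 2 we can fix $0<\beta\le1/25$ with

$$\beta\,(f*\xi+\xi/2)\le|g|/2 .\tag{10}$$

We then take $L$ large, and after it $P_0$ large. Formulas are written for a positive switch. A negative switch is symmetric and has only one predecessor.

*Shape of the outputs.* Let $x$ be the output of a switch $S$, and let $\Xi(t)=\sum_\tau\xi(t-\tau)$, summed over its firing times. We claim that

$$(1-\beta)\,\Xi(t)\le x(t)\le(1+\beta)\,\Xi(t).\tag{11}$$

Use induction on time, for all switches together. The input of $S$ is

$$y=1+\eta+f*x+e,\qquad e=\sum_{S'}h_{S'}*x_{S'},$$

and (8) with the induction hypothesis gives $|e|\le5\varepsilon$. At open times both $x$ and $\Xi$ are halved. At a closed time belonging to the firing at $\tau$,

$$x(t+1)=\tfrac13\big(x(t)+(f*x)(t)+d(t)\big),\qquad d(t)=1+\eta+e(t).$$

By (6), $\Xi$ obeys the same recursion with $d(t)$ replaced by $1-\sum_{\tau'<\tau}g(t-\tau')=1+O(\rho^Q)$. The ratio of the two driving terms lies in $[1-\beta,1+\beta]$. The solution is a combination of the driving terms with nonnegative coefficients, so (11) follows. In particular $0\le x\le3/4$.

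*The switches follow the schedule.* Clearly $y-x/2>0$, so by (4) the state of the switch is decided by the sign of $\phi=y-x/2-1$. Let $t\ge1$, let $\tau$ be the last slot of $S$ not later than $t$, and put $j=t-\tau$. Pulses belonging to later slots have no effect at time $t$, by (7). From (8), (10) and (11),

$$\phi(t)=\eta+R+U+V,$$

where the terms are as follows.

- $R$ collects all earlier slots, and $|R|=O(\rho^Q)\le\eta/2$.
- $U$ lies between $\frac12g(j)$ and $\frac32g(j)$ if $S$ fires at $\tau$, and is 0 otherwise.
- $V$ has one term for each predecessor firing at $\tau-\ell$. The term has the sign of that predecessor, and its size is within a factor $1\pm\beta$ of $(h*\xi)(j+\ell)$.

Suppose $S$ does not fire at $\tau$. Then either no negative predecessor fired or a positive one fired too. By (9) and $\frac43(1-\beta)\ge1+\beta$ we have $V\ge0$, so $\phi\ge\eta/2$.

Suppose $S$ fires at $\tau$. If $j=0$, then $\tau\ge1$, so a negative predecessor fired and no positive one did. By (7), $V\le-2\eta$, and $U=0$. Thus $\phi\le-\eta/2$.

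If $j\ge1$, then $|V|\le3\varepsilon\rho^j\le|g(j)|/4$ for large $L$. Hence $U+V$ has the sign of $g(j)$ and size at least $|g(j)|/4$. For $j<r$ this size is at least $2\eta$ when $L$ is large, and $\phi\le-\eta/2$. For $j\ge r$ we get $\phi\ge\eta/2$.

Rule (4) therefore agrees with the schedule, with a margin of $\eta/2$.

*The pairs see their inputs.* By the estimate leading to (8), a switch contributes $O((3/4)^L)$ to any cell more than $L$ steps downstream. Up to errors of this order, the deviations of a pair and its inputs are caused by a single switch. Taking that switch positive, they lie in $[0,3/4]$.

The level of a wire cell differs from those of its inputs by at most $1/8$. Their values thus differ by at most $7/8$.

In a generator, the levels of a pair and an input are equal or differ by $1/2$. A cell of level $\lambda\ge1$ deviates by at most $\frac34\cdot\frac35=0.45$. This bounds the difference of values by $0.95$, except for $A$ and its input $X$. Writing the names of cells for their deviations, (5) gives $X'\ge\frac23X$ and hence

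$$A'-X'\le\tfrac12(A-X)+\tfrac1{12}X+\tfrac14E .$$

By induction $A-X\le\frac16\cdot\frac34+\frac12\cdot0.45=0.35$, so the bound holds here too.

For large $L$, every pair is therefore within $0.96$ of its inputs. By Lemma 1, $T^tu$ is the scheduled state at time $t+1$. The stated bounds for $u'=u$ follow from (11) and $\xi(1)=1/3$, with room to spare.

*Perturbation and rounding.* Constants and anchors do not change after the first pass, so they stay within $2\delta_0$ of their intended values. As long as the perturbed orbit makes the scheduled decisions, its error obeys the scheduled linear recursion, with an added term $O(\delta_0)$ per pass.

This recursion contracts. Its coefficients are nonnegative, and each row sums to at most 1. The sum is at most $3/4$ at a switch or at a pair with a constant input, and every pair is at most ten steps downstream of such a cell. Hence any eleven consecutive passes contract the maximum norm by the factor $1-4^{-11}$.

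The error thus remains $O(\delta_0)$, uniformly in time and in the network. If $\delta_0$ is a small enough multiple of $\eta$, induction shows that no decision ever changes. ∎

## 6 Universality

A *cellular automaton* here has finitely many states and a rule depending on the $3\times3$ neighborhood. It has a *quiescent* state 0, meaning that an all-zero neighborhood produces 0. It runs on an $N\times N$ array, outside which the state is held at 0.

**Theorem 2** *Let $\sigma_s$ be admissible, let $\sigma_r>0$, and let $T$ be any version of the filter. For every cellular automaton there is an integer $Q^*$ with the following property. Every $N\times N$ configuration has an image $u$ of $O(N^2)$ pixels such that, for all $k\ge0$, the configuration after $k$ steps is read from $T^{kQ^*}u$ by thresholding fixed pixels. If the automaton never reaches the zero configuration, the iterates do not converge.*

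*Both statements hold for every image within $\delta_0\theta$ gray levels of $u$, and also for $\bar T$ when $\delta_0\theta\ge1$.*

**Proof** We turn the automaton into a pulse network of period at least $P_0$.

*Gates.* Encode states as bit strings, with 0 as the zero string. We use forks and the gates $x\vee y$ and $x\setminus y=x\wedge\neg y$. They give $x\wedge y=x\setminus(x\setminus y)$. By disjunctive normal form they give every Boolean function which vanishes at zero, and hence every bit of the rule.

With $z=x\wedge y$, the formula $x\oplus y=(x\setminus z)\vee(y\setminus z)$ is a planar circuit. Three copies, computing $x\oplus y$, $x\oplus(x\oplus y)$ and $(x\oplus y)\oplus y$, form the usual planar crossover (cf. [6]).

*A planar machine.* Draw the circuits of all the automaton's cells doubly periodically, allowing crossings, with one node for each state bit. Assign depths which increase along wires. A state node has depth 0 as a source, and a common depth $d_1$ as a destination.

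On a wire from depth $d$ to depth $d'$ insert $J_1(d'-d)$ unit delays, called *registers*. Take $J_1$ so large that consecutive nodes and crossings on each wire can be separated by registers. One step of the automaton now takes $J_1d_1$ ticks, and each state bit is kept in the first register after its node. The other registers start at 0.

Replace each crossing by a crossover. The resulting machine is planar and doubly periodic. Between registers it consists of acyclic circuits of bounded size. Assign new depths to its nodes, with registers at depth 0 as sources and at a common depth $d_2$ as destinations.

*Embedding.* At most three wires meet at a node. We can therefore redraw the machine periodically, with axis-parallel wires and integer corners, so that all wires enter and leave nodes heading east or north. Magnify the drawing by $4M$, and move every westward or southward segment sideways by one unit. The wires become internally disjoint directed paths of the Manhattan grid, of length $O(M)$.

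The quantity $p+q+2pq$ increases by 1 modulo 4 along every arc, so these lengths are multiples of 4. Beside the first segment of each wire there is a private square of side $M$. An eastward wire can enter it at an even abscissa and go $2j$ steps north, one step east and $2j$ steps south, which adds $4j$ to its length. A northward wire is symmetric. Repeating such detours adds any multiple of 4 up to order $M^2$.

Let $J_2=\Theta(M)$ be a multiple of 4 exceeding all the lengths. For large $M$, each wire from depth $d$ to depth $d'$ can be given length exactly $J_2(d'-d)$. Give its arcs the phases $J_2d,J_2d+1,\dots$ modulo $P=J_2d_2$, and take $M$ large enough that $P\ge P_0$. Make the last arc into the second input of each gate $\setminus$ inhibitory, and all other arcs excitatory. This network performs one tick in $P$ steps. A register holds 1 when the arc leaving it fires.

For the $N\times N$ array, keep the nodes of its cells, the wires leaving them, and the crossovers on those wires. A missing wire acts as 0. Theorem 1 gives the simulation, with $Q^*=J_1d_1Q$.

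If the configuration is never zero, some arc of phase 0 fires infinitely often. The absolute value of its output pixel then jumps infinitely often from below $1/8$ to above $1/4$, which excludes convergence. ∎

### 6.1 Periods and Complexity

**Theorem 3** *Fix an admissible $\sigma_s$ and a version of the filter.*

*(a) For every $\sigma_r>0$ and all large $n$, there is an image of at most $n$ pixels whose iterates under $T$ converge to a periodic orbit of least period $2^{\Omega(n)}$.*

*(b) Fix $\sigma_r$ sufficiently large in terms of $\sigma_s$, and a number $\nu\ge9\sigma_r$ of gray levels. On images of at most $n$ pixels, the longest period of $\bar T$ is $2^{\Theta(n)}$. Among the images which reach a root, the largest number of passes needed is also $2^{\Theta(n)}$.*

*(c) With rational parameters as in (b), deciding whether a given image reaches a root of $\bar T$ is PSPACE-complete.*

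**Proof** An automaton can run a fixed Turing machine on a tape of $N^2$ cells folded back and forth through the array, each cell recording the directions of its tape neighbors. A cyclic binary counter gives an orbit of least period $2^{\Omega(N^2)}$.

Its schedule is eventually periodic. By the contraction in the proof of Theorem 1, the images converge to a periodic sequence. The margins persist in the limit, so this sequence is an orbit of $T$, from which the same configurations are read. Its period is therefore at least that of the counter. This proves (a).

For (b) and (c), take $\sigma_r$ so large that $\delta_0\theta\ge1$, and round the image of Theorem 2. After translation its values fit into $\nu$ levels. We claim that it reaches a root exactly when the automaton reaches zero.

One direction is in Theorem 2. For the other, suppose the automaton reaches zero. Eventually no switch fires, and the background, constants and anchors are fixed. Every remaining value is updated by

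$$z'=\lfloor z+\kappa(\mu-z)+\tfrac12\rfloor,\qquad\kappa\in\{\tfrac13,\tfrac12\},$$

where $\mu$ is the mean of the inputs of a pair, or the anchor value of a switch. The orbit ends in a cycle.

If this cycle is not a root, choose a cell whose range $z^+-z^-$ over the cycle is largest. When it rises from $z$ to $z^+$,

$$\kappa(\mu-z)\ge z^+-z-\tfrac12\ge\tfrac12(z^+-z),$$

so $\mu\ge z^+$. When it falls to $z^-$, the corresponding inequality is strict and gives $\mu<z^-$. Some input then has a larger range, a contradiction. The claim follows.

The cyclic counter gives the lower bound on periods in (b). A counter which erases its tape and head on overflow gives the lower bound on the number of passes. The upper bounds hold because there are at most $\nu^n$ images on a given rectangle.

For (c), fix a machine deciding a PSPACE-complete language within the space of its input. Such a machine exists by padding. Let it erase everything on acceptance, and remain in a nonzero configuration on rejection. The image is computable in polynomial time, since its layout is periodic and it uses a fixed finite set of values. The claim gives hardness.

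For membership, all window centers are rational with denominators at most $n$, so one pass needs only polynomial space. Run $\nu^n$ passes with a counter, and test whether the result is a root. ∎

### 6.2 Discussion

The known convergence theorems for mean shift concern other iterations. In [3, 9] the data are fixed. In blurring mean shift [16] the data points move in all coordinates, by one shift at a time. Repeated filtering keeps the new gray level but returns each pixel to its lattice position.

Binary threshold rules with symmetric weights end in cycles of length at most two [7], a fact used for segmentation in [1]. Prediction can still be nontrivial there: the two-dimensional majority rule was recently shown to be P-complete [12]. Theorem 3 shows that the mean shift filter admits no comparable bound on periods, although its window is symmetric.

Rule (3) is a bounded confidence average [8] on a directed graph, and $T$ is a diffusive influence system in the sense of Chazelle [2]. His work is the closest precedent for our theorems. He obtained exponential periods and Turing completeness by designing the weights and neighbor rules of individual agents, and his simulation of Turing machines relies on unbounded precision. Here the rule is a given filter, identical at all pixels. The simulation tolerates a perturbation of fixed size, and the number of gray levels does not grow with the computation.

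The constants are very large. We do not claim universality at 8 bits, where only the cycle of Section 2.1 is established. The results are worst-case statements and do not describe natural images. Gaussian kernels and the inadmissible radii between 1 and $\sqrt{52}$ remain open.

## 7 Conclusions

Convergence of every mean shift path does not imply convergence of repeated mean shift filtering. For uniform windows of admissible radius, the change occurs between the first and the second shift. With one shift, repetition without rounding always converges. With two, it can simulate any cellular automaton of the kind considered here. A method which repeats the filter until the image stops changing therefore needs an additional stopping rule.
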